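\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Bad}{\operatorname{Bad}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\cm}{c_{\mathrm{meas}}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ev}[2]{\langle#1|#2|#1\rangle}

\title{Sequential Discrimination of High-Dimensional Mixed Quantum States Is PSPACE-Complete to Approximate}
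\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sequential quantum state discrimination, an agent measures identical copies of an unknown state one at a time, chooses each measurement freely and adaptively, and finally names the state. We determine the complexity of approximating this problem when the candidates are explicitly listed mixed states, their number and dimension are unbounded, and the horizon $H$ is written in unary. For all constants $0<\delta<1/2$ and $C\ge1$, it is $\PSPACE$-complete to decide whether some policy succeeds with probability at least $1-\delta$ using $H$ copies, or every policy succeeds with probability at most $\delta$ using $CH$ copies. The prior is uniform, and in both cases a collective measurement on $H$ copies succeeds with probability at least $1-\delta$. Hence the optimal number of copies is $\PSPACE$-hard to approximate within any constant factor. Moreover, unless $\PSPACE=\mathsf{MA}$, near-optimal policies cannot in general be executed by polynomial-size circuits, however long one plans offline. The proof uses the choice of measurement basis as a timestamp. This embeds an interactive proof in a problem that has no state transitions and no restriction on single-copy measurements.
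\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

Minimum-error quantum state discrimination (QSD) asks for the best way to identify a state drawn from a known list of $M$ candidates. For a single copy this is a semidefinite program \cite{Helstrom,YKL}. When many copies are available but cannot be stored, each must be measured as it arrives, and the best measurement depends on the earlier outcomes. The standard approach to this sequential problem is dynamic programming over posterior beliefs \cite{Calsamiglia,Higgins}. Jeong, Ji, Jang and Jeong \cite{JJJJ} formulated it, with stopping and measurement costs, as a partially observable Markov decision process (POMDP) with a static hidden state. Their grid planner reaches accuracy $\varepsilon$ at a cost proportional to $\varepsilon^{-2(M-1)}$, which they interpret as a curse of dimensionality.

That estimate concerns one algorithm, and it leaves open whether the problem itself is hard. There are good reasons to expect it to be much easier than a general POMDP. The hidden state never changes, the posterior does not depend on the order of the observations, and every measurement is available at every step. Under these conditions, the optimal success probability for classical distributions can be estimated by simple sampling.

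Our first point is that this expectation fails for quantum states. For explicitly listed mixed states, with $M$ and the dimension unbounded and the horizon in unary, approximating the optimal success probability is $\PSPACE$-complete. It is therefore as hard as solving an arbitrary POMDP with a polynomial horizon. The hardness does not come from high precision or from a tight budget. It holds for separating success probability near one from success probability near zero, even when the second case is allowed any constant multiple of the copies. Unless $\PSPACE=\mathsf{MA}$, it also prevents one from moving the difficulty into an offline phase and then running a small controller.

Our second point concerns the mechanism. A $\PSPACE$ lower bound needs an order of play in which a player commits to a move before seeing the next random challenge. The model has no transitions with which to impose such an order, but measurement imposes one. There are exponentially many almost unbiased bases, so the choice of a basis can encode a long message. The outcome leaves a faint trace of that message in the posterior, and the message cannot be changed after the copy has been consumed. We build ensembles that can be identified within the budget only when these traces form an accepting run of an interactive proof.

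Section~\ref{sec:model} fixes the model and states the main theorem, and Section~\ref{sec:position} relates it to earlier work. Section~\ref{sec:chains} gives an interactive proof that tolerates forged challenges. Section~\ref{sec:clock} records this proof in a posterior belief, and Section~\ref{sec:locks} turns the belief into a gap in success probability. Section~\ref{sec:complexity} completes the proof and derives the consequences for offline planning and online execution. Section~\ref{sec:conclusion} lists the cases that remain open.

\section{Model Formulation and Main Theorem}\label{sec:model}

We first define the problem and state the result. We then introduce an auxiliary model in which the reduction is easier to describe.

\subsection{Instances, policies, and values}

An instance consists of density matrices $\rho_1,\dots,\rho_M$ on $\mathbb C^d$, listed entry by entry, a prior, a cost $\cm\ge0$, and a horizon $H$ written in unary. All numbers have rational real and imaginary parts. A hypothesis $h$ is drawn once from the prior. At each step, a policy either declares a hypothesis or applies an arbitrary finite-outcome POVM to a fresh copy of $\rho_h$. It keeps only classical information and measures at most $H$ copies. Its reward is the indicator of a correct declaration minus $\cm$ times the number of measurements.

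For an unnormalized belief $b\in\mathbb R_{\ge0}^M$, the Bellman recursion of \cite{JJJJ} reads $V_H(b)=\max_h b(h)$ and
\begin{equation}\label{eq:bellman}
V_t(b)=\max\Bigl\{\max_h b(h),\ \sup_{\{E_o\}}\Bigl[-\cm\|b\|_1+\sum_o V_{t+1}\bigl((b(h)\Tr E_o\rho_h)_h\bigr)\Bigr]\Bigr\}.
\end{equation}
The optimal reward is $V_0$ evaluated at the prior. For the uniform prior and $\cm=0$, it is the optimal success probability with $H$ copies, which we denote by $P_H$.

\begin{theorem}[Complexity of sequential QSD]\label{thm:main}
Fix $0<\delta<1/2$ and an integer $C\ge1$. There is a deterministic polynomial-time algorithm that maps a quantified Boolean formula $\varphi$ to real rational density matrices $\rho_1,\dots,\rho_M$ and a unary horizon $H$ with the following properties under the uniform prior.
\begin{enumerate}
\item[(i)] If $\varphi$ is true, then $P_H\ge1-\delta$.
\item[(ii)] If $\varphi$ is false, then $P_{CH}\le\delta$.
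\item[(iii)] In both cases, some joint POVM on $H$ copies succeeds with probability at least $1-\delta$.
\end{enumerate}
The promise problem of distinguishing $P_H\ge1-\delta$ from $P_{CH}\le\delta$ is $\PSPACE$-complete.
\end{theorem}

Throughout, $n$ is the size of $\varphi$, and $o(1)$ refers to $n\to\infty$ with all constants fixed. By padding $\varphi$, we may assume that $n$ is sufficiently large.

\subsection{Register systems}

A \emph{register system} has a uniformly distributed hypothesis $h$ and finitely many registers. Register $\rr$ has a state $\sigma_{\rr,h}$, an integer quota $N_\rr$, and a phase in $\{1,2,3\}$.

A \emph{$C$-policy} requests copies from the registers in any adaptive order, at most $CN_\rr$ from register $\rr$, and measures each copy on arrival. We write $\opt_C$ for the supremum of the success probabilities of such policies. A \emph{staged policy} uses $N_\rr$ copies of each register. Its measurement on a copy of $\rr$ may depend only on outcomes from earlier phases and from earlier copies of $\rr$.

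\begin{lemma}[Independent systems]\label{lem:product}
If several register systems with independent hypotheses are combined, and all the hypotheses must be identified, then $\opt_C$ is at most the product of the individual values.
\end{lemma}

\begin{proof}
The joint posterior is always a product. Let $p_j$ be the optimal success probability for system $j$ alone, given its current posterior and its remaining copies. A measurement on system $j$ changes only $p_j$, and by optimality it does not increase $p_j$ in expectation. Thus $\prod_jp_j$ is a supermartingale. At the declaration it bounds the conditional probability of success.
\end{proof}

\begin{lemma}[From registers to identical copies]\label{lem:mix}
Given a register system, put
\[
N_{\rm tot}=\sum_\rr N_\rr,\qquad
\rho_h=\bigoplus_\rr\frac{N_\rr}{N_{\rm tot}}\,\sigma_{\rr,h},\qquad
H=6N_{\rm tot},\qquad
\Delta=\sum_\rr e^{-N_\rr/4}.
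\]
Then $P_{CH}\le\opt_{12C}+\Delta$. If a staged policy succeeds with probability $p$, then $P_H\ge p-\Delta$.
\end{lemma}

\begin{proof}
A copy of $\rho_h$ can be produced by drawing a register at random and requesting a copy from it. In $CH$ draws, register $\rr$ occurs $6CN_\rr$ times on average. By the Chernoff bound, it occurs more than $12CN_\rr$ times with probability at most $e^{-2CN_\rr}$. This proves the first claim.

For the second claim, devote $2N_{\rm tot}$ copies to each phase. Read the register label of each copy, and use the first $N_\rr$ copies of every register of the current phase. Register $\rr$ falls short with probability at most $e^{-N_\rr/4}$.
\end{proof}

\subsection{Normal form of the observation law}

All our register states have the form
\begin{equation}\label{eq:form}
\sigma[G]=2^{-K}\sum_{y\in\F_2^K}\ket y\bra y\otimes\frac{I+G_y}{D},
\end{equation}
where each $G_y$ is a traceless real symmetric $D\times D$ matrix with $\|G_y\|\le1/2$. We call $y$ the \emph{tag} and $G_y$ the \emph{signal}. The case $K=0$ is allowed. We write $\chi_y(s)=(-1)^{y\cdot s}$.

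Any POVM on \eqref{eq:form} can be carried out by reading $y$, applying a rank-one POVM $\{\mu_v\ket v\bra v\}$ that may depend on $y$, and processing the result classically. Here the $v$ are unit vectors, so $\sum_v\mu_v=D$, and
\begin{equation}\label{eq:born}
\Pr(v\mid y)=\frac{\mu_v}{D}\bigl(1+\ev v{G_y}\bigr).
\end{equation}
In upper bounds we therefore assume that every policy has this form. Its \emph{record} lists all tags and outcomes. Each tag is uniform and independent of the hypothesis and of the past.

\section{Positioning Relative to Conventional QSD and POMDP Complexity}\label{sec:position}

Theorem~\ref{thm:main} depends on having many copies, since $P_1$ is the value of a semidefinite program. It also has no classical counterpart when all measurements are allowed.

\begin{proposition}[Classical ensembles]
If all $\rho_h$ are diagonal, then $P_H$ can be estimated to additive error $\varepsilon$ in randomized time polynomial in the instance size and $1/\varepsilon$.
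\end{proposition}

\begin{proof}
On diagonal states, every POVM is a post-processing of the measurement in the standard basis. It is therefore optimal to measure all copies in that basis and declare the most likely hypothesis. Simulate this rule $O(\varepsilon^{-2})$ times.
\end{proof}

\paragraph{Earlier complexity results.}
POMDPs with a polynomial horizon are $\PSPACE$-complete \cite{PT} and hard to approximate \cite{LGM}. Completeness extends to multi-environment POMDPs \cite{Brice} and to quantum processes whose permitted operations are listed in the input \cite{BBA}. These lower bounds use state transitions. For a static hypothesis, the $\mathsf{NP}$-hardness of optimal decision trees \cite{HR} uses a prescribed list of tests, and greedy approximation guarantees are known for noisy tests from such a list \cite{GJL}. Our problem has neither transitions nor a list. Some optimizations over all POVMs, such as quantum discord, are known to be $\mathsf{NP}$-hard \cite{Huang}. We know of no published hardness result for adaptive discrimination of identical copies of explicitly listed states with unrestricted POVMs.

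\paragraph{Individual and collective measurements.}
Whether joint measurements outperform individual ones on identical copies is a question that goes back to Peres and Wootters \cite{PW}. By Theorem~\ref{thm:main}, it is $\PSPACE$-hard to decide whether the advantage over adaptive single-copy policies is at most $\delta$ or at least $1-2\delta$.

\paragraph{Sources of the techniques.}
Section~\ref{sec:chains} is a variant of the proof that $\mathsf{IP}=\PSPACE$ \cite{LFKN,Shamir,Shen}. Combining a robust interactive proof with a probabilistically checkable one to obtain $\PSPACE$-hardness of approximation is due to Condon, Feigenbaum, Lund and Shor \cite{CFLS}; see also \cite{BD} for proofs that withstand corruption. Timestamping against an adversary with limited storage appears in \cite{MST}, and our almost unbiased bases are a Fourier form of a polynomial construction of DeVore \cite{DeVore}. Attaching a separate proof of proximity to each index follows \cite{BGHSV}, and the covering gadget follows \cite{LY}. We also use the uncertainty relation for anticommuting observables \cite{WW}, the difficulty of finding a hidden Pauli operator with single-copy measurements \cite{CCHL}, and a Parseval argument familiar from parity learning \cite{RazParity}. The new steps are the use of a posterior belief as a record of timestamps (Proposition~\ref{prop:clock-sound}) and the passage from that record to identification under arbitrary POVMs (Theorem~\ref{thm:core}).

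\section{An Interactive Proof That Tolerates Forged Challenges}\label{sec:chains}

The posterior will certify only that a small fraction of the reported challenges are authentic. We therefore need a proof system that remains sound in this situation.

\subsection{Arithmetization}

We may assume that $\varphi$ is in prenex form with $n$ variables and that its matrix is a 3CNF formula with at most $n$ clauses. Put
\[
R=n(n+1),\qquad T=nR,\qquad \F=\F_{2^{K_0}},
\]
where $K_0=O(\log n)$ is fixed in Section~\ref{sec:regular} and $|\F|\ge2T^2$. We identify $\F$ with $\F_2^{K_0}$.

Let $f_0:\F^n\to\F$ be the usual arithmetization of the matrix, a product of clause polynomials of degree at most three. Following \cite{Shen}, process the quantifiers from the inside out. Before each quantifier, apply $f\mapsto(1-x_j)f|_{x_j=0}+x_jf|_{x_j=1}$ for $j=1,\dots,n$. Then apply $f\mapsto f|_0f|_1$ for a universal variable, or $f\mapsto1-(1-f|_0)(1-f|_1)$ for an existential one.

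This gives polynomials $f_0,\dots,f_R$ of total degree at most $3n$. The last is the constant $1$ if $\varphi$ is true and the constant $0$ otherwise. They satisfy
\begin{equation}\label{eq:rec}
f_l(x)=\mathrm{op}_l\bigl(x,f_{l-1}(x^{l,0}),f_{l-1}(x^{l,1})\bigr),
\end{equation}
where $\mathrm{op}_l$ is one of the explicit expressions above and $x^{l,b}$ is $x$ with the relevant coordinate set to $b$.

\subsection{Messages and chains}

A \emph{message} $m=(\gamma_l,g_l)_{l=0}^R$ consists of polynomial curves $\gamma_l:\F\to\F^n$ of degree at most $2T^2$ and univariate polynomials $g_l$ of degree at most $6nT^2$, subject to
\[
g_0=f_0\circ\gamma_0,\qquad g_R=1.
\]
A message $m'=(\gamma_l',g_l')_l$ \emph{answers} a pair $(m,y)$ with $y\in\F$ if, for each $l\ge1$, there are $a_0,a_1\in\F$ such that
\[
\gamma'_{l-1}(a_b)=\gamma_l(y)^{l,b}\quad(b=0,1),\qquad
g_l(y)=\mathrm{op}_l\bigl(\gamma_l(y),g'_{l-1}(a_0),g'_{l-1}(a_1)\bigr).
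\]
A \emph{chain} is a sequence $(m_t,y_t)_{t=1}^T$ in which $m_t$ answers $(m_{t_1},y_{t_2})$ for all $t_1,t_2<t$. All these conditions can be checked in polynomial time.

\begin{lemma}[Completeness and soundness of chains]\label{lem:chain}
\leavevmode
\begin{enumerate}
\item[(a)] If $\varphi$ is true, there is a rule that chooses $m_t$ from $y_1,\dots,y_{t-1}$ and always produces a chain.
\item[(b)] If $\varphi$ is false, each message $m$ has a set $\Bad(m)\subset\F$ of size at most $6nT^2$ with the following property. If $A$ is a set of steps of a chain and $y_{t'}\notin\Bad(m_t)$ for all $t<t'$ in $A$, then $|A|\le2R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At each step, interpolate each curve through the at most $2T^2$ points required of it, and put $g_l=f_l\circ\gamma_l$. Then $g_R=1$, and the answering conditions follow from \eqref{eq:rec}.

(b) Define the level of $m$ to be the least $l$ with $g_l\ne f_l\circ\gamma_l$. Since $f_R=0$, the level exists and lies in $\{1,\dots,R\}$. Let $\Bad(m)$ be the set of roots of $g_l-f_l\circ\gamma_l$ at that level.

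Suppose that $y\notin\Bad(m)$ and that $m'$ answers $(m,y)$. By \eqref{eq:rec}, one of the two values $g'_{l-1}(a_b)$ differs from $f_{l-1}(\gamma'_{l-1}(a_b))$. Hence $m'$ has a smaller level than $m$. If $A$ contained $t_0<\dots<t_{2R}$, then $m_{t_{2j+2}}$ would answer $(m_{t_{2j}},y_{t_{2j+1}})$ for each $j$. The $R+1$ messages $m_{t_0},m_{t_2},\dots,m_{t_{2R}}$ would have strictly decreasing levels, which is impossible.
\end{proof}

Thus a chain for a false formula has at most a fraction $2R/T=2/n$ of steps whose challenges were drawn at random and in the reported order.

\section{Measurements as Timestamps}\label{sec:clock}

We now construct a register, the \emph{clock}, whose posterior records the messages that an agent has chosen. Fix integers $C,E\ge1$ and a constant $\alpha>0$.

\subsection{Stamps and the clock register}

A \emph{stamp} is a message together with a list of fewer than $T$ elements of $\F$. It consists of $O(n^9)$ field elements, so for large $n$ it can be written as a string $w$ of $n^{10}$ bits. Let $q$ be the power of two in $[n^{12},2n^{12})$, let $D=q^2$, and put $p_w(\xi)=\sum_{j=1}^{n^{10}}w_j\xi^j$. For $z=(z_1,z_2)\in\F_q^2$, define
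\[
\ket{w,z}=\frac1q\sum_{\xi,\zeta\in\F_q}(-1)^{\operatorname{tr}(\zeta(p_w(\xi)+z_1)+\xi z_2)}\ket{\xi,\zeta}\in\mathbb R^D,
\]
where $\operatorname{tr}:\F_q\to\F_2$ is the field trace. We say that a unit vector $v$ \emph{carries} $w$ if $|\langle v|w,z\rangle|^2\ge1/n$ for some $z$.

\begin{lemma}[Stamp bases]\label{lem:bases}
For each $w$, the vectors $\ket{w,z}$ form an orthonormal basis. A unit vector carries at most $2n$ stamps.
\end{lemma}

\begin{proof}
Summing over $\zeta$ gives
\[
\langle w,z|w',z'\rangle=\frac1q\sum_{\xi:\ p_w(\xi)+z_1=p_{w'}(\xi)+z_1'}(-1)^{\operatorname{tr}(\xi(z_2+z_2'))}.
\]
For $w=w'$ this proves orthonormality. For $w\ne w'$ the sum has at most $n^{10}$ terms, so the inner product has modulus at most $n^{-2}$. If $v$ carries $a$ stamps, the Gram matrix of $a$ corresponding vectors has norm at most $1+a/n^2$. Hence $a/n\le1+a/n^2$, and $a\le2n$.
\end{proof}

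A \emph{clock index} is a pair $i=(J,s)$, where $J=\{j,j'\}$ is a two-element subset of the $D$ coordinates and $s\in\F_2^{K_0}$. Put
\[
G_J=\ket j\bra{j'}+\ket{j'}\bra j,\qquad \lambda=\frac1{TD^2},\qquad N=\frac{ED^2}{4\lambda^2}.
\]
The clock register has a uniformly random index, tags in $\F_2^{K_0}$, signal $\lambda\chi_y(s)G_J$, and quota $N$. Note that $T$ divides $N$.

\begin{lemma}[Second moments]\label{lem:moments}
Let $v$ be a unit vector and $u=\ket{w,z}$. Then $\ev u{G_J}=\pm2/D$, and for uniform $J$,
\[
\E_J\ev v{G_J}^2\le\frac4{D^2},\qquad
\E_J\bigl[\ev v{G_J}\ev u{G_J}\bigr]\le\frac4{D^2}|\langle u|v\rangle|^2.
\]
\end{lemma}

\begin{proof}
We have $\ev v{G_J}=2\operatorname{Re}(\bar v_jv_{j'})$, and all entries of $u$ are $\pm D^{-1/2}$. The first expectation is at most $\frac4{D(D-1)}(1-\sum_j|v_j|^4)$, where $\sum_j|v_j|^4\ge1/D$. The second equals $\frac4{D(D-1)}(|\langle u|v\rangle|^2-1/D)$, where $1/D\ge|\langle u|v\rangle|^2/D$.
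\end{proof}

\subsection{Certificates and completeness}

A \emph{certificate} is a sequence $(m_t,y'_t,z_t)_{t=1}^N$, with $z_t\in\F_q^2$, that satisfies two conditions. The pairs $(m_t,y'_t)$ form $N/T$ consecutive chains, and any four of $y'_1,\dots,y'_N$ are linearly independent over $\F_2$. Let $w_t$ be the stamp made of $m_t$ and the earlier challenges of its own chain. Define
\[
\omega'_t(J)=\lambda\ev{w_t,z_t}{G_J},\qquad S(J,s)=\sum_{t=1}^N\omega'_t(J)\chi_{y'_t}(s).
\]
By Lemma~\ref{lem:moments}, $\omega'_t(J)^2=E/N$. The certificate \emph{passes at} $i$ if $S(i)\ge E/2$, and it \emph{fails at} $i$ otherwise.

\begin{proposition}[Completeness of the clock]\label{prop:clock-complete}
If $\varphi$ is true, there is a policy that uses $N$ copies of the clock and, with probability at least $1-4/E-o(1)$, outputs a certificate that passes at the true index.
\end{proposition}

\begin{proof}
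At step $t$, choose $m_t$ by Lemma~\ref{lem:chain}(a). Take the tag of the next copy as $y'_t$, and measure in the basis $\{\ket{w_t,z}\}_z$ to obtain $z_t$. The choice of $K_0$ in \eqref{eq:K0} below makes any four tags linearly independent with probability $1-o(1)$.

Let $\phi_z$ be the $t$-th term of $S(i)$ when the outcome is $z$. This outcome has probability $(1+\phi_z)/D$, and $\sum_z\phi_z=0$ because $G_J$ is traceless. Each term therefore has conditional mean $E/N$ and square $E/N$. So $S(i)$ has mean $E$ and variance at most $E$, and Chebyshev's inequality gives the claim.
\end{proof}

\subsection{Regular records and a low-degree approximation of the likelihood}\label{sec:regular}

Suppose now that $\varphi$ is false. Consider a possibly randomized policy that measures at most $CN$ copies of the clock and obtains the record $(y_a,v_a)_a$. By \eqref{eq:born}, the likelihood ratio of the record relative to the zero signal is
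\[
L(J,s)=\prod_a\bigl(1+\omega_a(J)\chi_{y_a}(s)\bigr),\qquad \omega_a(J)=\lambda\ev{v_a}{G_J}.
\]
The posterior on indices is proportional to $L$. We have $|\omega_a(J)|\le\lambda$. By Lemma~\ref{lem:moments}, the quantity $\En(J)=\sum_a\omega_a(J)^2$ satisfies
\begin{equation}\label{eq:energy}
\E_J\,\En(J)\le CE
\end{equation}
for every record. The next lemma replaces $L$ by a function whose Fourier coefficients are explicit. Norms are taken with respect to uniform $s$.

\begin{lemma}[Truncation]\label{lem:trunc}
For all $\En_*,\theta>0$ there is an integer $r\ge2$ with the following property. Let $\sum_a\omega_a^2\le\En_*$ and $|\omega_a|\le1$, and suppose that every collection of at most $4r$ of the $y_a$ is linearly independent. Put
\[
L=\prod_a(1+\omega_a\chi_{y_a}),\qquad \tilde L=\sum_{|A|\le r}\ \prod_{a\in A}\omega_a\chi_{y_a}.
\]
Then there is a function $L^\flat$ with $0\le L^\flat\le L$ and $\|L^\flat-\tilde L\|_2\le\theta$.
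\end{lemma}

\begin{proof}
Let $L^\flat(s)$ be the point of $[0,L(s)]$ nearest to $\tilde L(s)$. Then $|L^\flat-\tilde L|\le\min\{|L-\tilde L|,|\tilde L|\}$.

Put $Y=\sum_a\omega_a\chi_{y_a}$ and $F(\zeta)=\prod_a(1+\zeta\omega_a\chi_{y_a})$. Since $|1+u|^2\le\exp(2\operatorname{Re}u+|u|^2)$, we have $|F(\zeta)|\le e^{2|Y|+2\En_*}$ on $|\zeta|=2$. Cauchy's estimate for the coefficients of $F$ of degree greater than $r$ gives
\[
|L-\tilde L|\le2^{-r}e^{2|Y|+2\En_*}.
\]
The signs $\chi_{y_a}(s)$ are $4r$-wise independent, so $\tilde L$ has the same fourth moment as for independent signs. The $(2,4)$-hypercontractive inequality $\|f\|_4^2\le\sum_A3^{|A|}\hat f(A)^2$ \cite[Chapter~9]{OD} gives $\|\tilde L\|_4^2\le e^{3\En_*}$. Also $\Pr(|Y|>Y_*)\le\En_*/Y_*^2$ for every $Y_*>0$. Splitting according to this event and using Cauchy--Schwarz, we obtain
\[
\|L^\flat-\tilde L\|_2^2\le4^{-r}e^{4Y_*+4\En_*}+e^{3\En_*}\sqrt{\En_*}/Y_*.
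\]
Choose first $Y_*$ and then $r$ sufficiently large.
\end{proof}

Fix $\theta=\min\{1/(400C),\alpha/5\}$ and $\En_*=CE/\theta$, and take $r$ from Lemma~\ref{lem:trunc}. A record is \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] Every collection of at most $4r$ of its tags is linearly independent.
\item[(R2)] If $a<a'$ and $v_a$ carries a stamp with message $m$, then $y_{a'}$ lies neither in $\Bad(m)$ nor in the list of that stamp.
\end{enumerate}
Given the past, these conditions forbid at most $(CN+1)^{4r}+CN\cdot2n\cdot7nT^2$ values of the next tag, by Lemmas~\ref{lem:chain} and~\ref{lem:bases}. We let $K_0$ be the least integer with
\begin{equation}\label{eq:K0}
2^{K_0}\ge nCN\bigl((CN+1)^{4r}+14CNn^2T^2\bigr).
\end{equation}
The right side is polynomial in $n$ and does not depend on $K_0$, so $K_0=O(\log n)$. The record is then regular with probability at least $1-1/n$, both with and without the signal.

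\subsection{Soundness against arbitrary measurements}

Call a distribution $\beta$ on clock indices \emph{refuting} if every certificate fails with $\beta$-probability at least $1/(120C)$. It will be important that this threshold does not depend on $E$ or $\alpha$.

\begin{proposition}[Soundness of the clock]\label{prop:clock-sound}
Suppose that $\varphi$ is false. For every possibly randomized policy that measures at most $CN$ copies of the clock, the posterior is refuting with probability at least $1-\alpha$.
\end{proposition}

\begin{proof}
Fix a regular record and any certificate. In the first three steps, all expectations are over uniform $J$ and $s$.

\emph{Step 1: the certificate has little overlap with the record.}
Match step $t$ of the certificate to measurement $a$ if $y'_t=y_a$. The tags on each side are distinct, so this is a partial matching. Call $t$ \emph{authentic} if it is matched to some $a$ and $v_a$ carries $w_t$.

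Let $t<t'$ be authentic steps of one chain, matched to $a$ and $a'$. The list of $w_{t'}$ contains $y'_t=y_a$, so (R2) excludes $a'<a$. Hence $a<a'$, and (R2) gives $y'_{t'}\notin\Bad(m_t)$. By Lemma~\ref{lem:chain}(b), each chain has at most $2R$ authentic steps. There are thus at most $2N/n$ in total. Put
\[
\Omega(J)=\sum_{(a,t)\text{ matched}}\omega_a(J)\omega'_t(J).
\]
By Lemma~\ref{lem:moments}, an authentic step contributes at most $E/N$ to $\E_J\Omega$, and any other matched step contributes at most $E/(nN)$. Together with Cauchy--Schwarz, this gives
\begin{equation}\label{eq:overlap}
\E_J\,\Omega(J)\le3E/n,\qquad|\Omega(J)|\le\sqrt{E\,\En(J)}.
\end{equation}

\emph{Step 2: two moments of the score.}
Fix $J$ and form $\tilde L$ as in Lemma~\ref{lem:trunc}. By (R1), its terms are distinct characters, and a term with $|A|=j$ has a coefficient of modulus at most $\lambda^j$. Every $y'_t$ is nonzero, and $\sum_t|\omega'_t|=\sqrt{NE}$. Therefore
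\begin{equation}\label{eq:first}
\E_s[\tilde LS]\le\Omega(J)+\lambda^2\sqrt{NE}=\Omega(J)+o(1).
\end{equation}
Next, $S^2-E=2\sum_{t<t'}\omega'_t\omega'_{t'}\chi_{y'_t+y'_{t'}}$. These characters are distinct and nontrivial because any four $y'_t$ are linearly independent. Hence $\|S^2-E\|_2\le\sqrt2E$, and the moduli of the coefficients sum to at most $NE$. In particular, $\|S\|_2=\sqrt E$ and $\|S^2\|_2\le\sqrt3E$.

The terms of $\tilde L$ with $|A|\in\{1,2\}$ have total squared norm at most $\En(J)+\En(J)^2/2$. We apply Cauchy--Schwarz to these terms and the bound $\lambda^3$ to those with $|A|\ge3$. This yields
\begin{equation}\label{eq:second}
\E_s[\tilde LS^2]\le E+E\sqrt{2\En(J)+\En(J)^2}+NE\lambda^3\le E\bigl(2+\En(J)\bigr)+o(1).
\end{equation}
The two error terms are $\lambda^2\sqrt{NE}=E/(2TD)$ and $NE\lambda^3=E^2/(4T)$. They do not depend on $J$, the record, or the certificate.

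\emph{Step 3: the failure set has substantial likelihood.}
Call $J$ \emph{heavy} if $\En(J)>\En_*$. By \eqref{eq:energy}, this has probability at most $\theta$. By \eqref{eq:energy}, \eqref{eq:overlap} and Cauchy--Schwarz, the heavy $J$ contribute at most $E\sqrt{\theta C}$ to $\E_J|\Omega|$. Put $L^\flat=0$ for heavy $J$, and take $L^\flat$ from Lemma~\ref{lem:trunc} otherwise. Using $\E_s\tilde L=1$, \eqref{eq:first} and \eqref{eq:second}, we get
\begin{align}
(1-\theta)^2\le\E L^\flat&\le1+\theta,\label{eq:mass}\\
\E[L^\flat S]&\le E\sqrt{\theta C}+\theta\sqrt E+o(1),\notag\\
\E[L^\flat S^2]&\le E(2+CE)+\sqrt3\,\theta E+o(1)\le4CE^2.\notag
\end{align}
Since $\theta\le1/(400C)$, it follows that $\E[L^\flat(E/2-S)]\ge2E/5$ and $\E[L^\flat(E/2-S)^2]\le9CE^2$. One more application of Cauchy--Schwarz gives
\begin{equation}\label{eq:fail}
\E\bigl[L\,\mathbf 1(S<E/2)\bigr]\ge\E\bigl[L^\flat\,\mathbf 1(S<E/2)\bigr]\ge\frac{(2E/5)^2}{9CE^2}\ge\frac1{60C}.
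\end{equation}

\emph{Step 4: normalization.}
Let $\bar L=\E_{J,s}L$, and let $\QQ$ be the law of the record under the zero signal. The true law has density $\bar L$ with respect to $\QQ$. By \eqref{eq:mass}, $\bar L\ge1-2\theta$ on regular records. Hence
\[
\Pr(\bar L>2)=\E_\QQ[\bar L\,\mathbf 1(\bar L>2)]\le2\,\E_\QQ(\bar L-1)_+=2\,\E_\QQ(1-\bar L)_+\le4\theta+2/n.
\]
With probability at least $1-4\theta-3/n\ge1-\alpha$, the record is regular and $\bar L\le2$. Dividing \eqref{eq:fail} by $\bar L$ then shows that the posterior is refuting.
\end{proof}

The bound holds for all certificates at once. An agent therefore cannot escape it by reordering its data, by inventing data, or by choosing the certificate after all measurements are complete.

\section{From Posterior Beliefs to Identification}\label{sec:locks}

It remains to arrange that identifying the hypothesis requires a passing certificate. We first express certificates as strategies in a two-player game. We then add registers that reveal the hypothesis to an agent who measures according to a winning strategy.

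\subsection{A game that checks certificates}

We use two published results. In a two-player one-round game, the players receive a random pair of questions and answer without communicating. The value of the game is their largest winning probability. A product of games is played with independent question pairs and is won if every factor is won.

\begin{theorem}[Proofs of proximity \cite{BGHSV,Dinur}]\label{thm:pcpp}
There are a constant $\varepsilon_{\rm pcp}>0$ and a polynomial-time algorithm that maps a Boolean circuit to a 3CNF formula, in its input variables and some auxiliary variables, with the following properties. Every accepted input extends to a satisfying assignment. If an input is at relative Hamming distance at least $1/8$ from every accepted input, then each of its extensions violates at least a fraction $\varepsilon_{\rm pcp}$ of the clauses.
\end{theorem}

\begin{theorem}[Parallel repetition \cite{Raz}]\label{thm:raz}
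For every $\varepsilon>0$ and every bound on the number of answers, there is $\vartheta_0<1$ such that the $k$-fold product of any game of value at most $1-\varepsilon$ with itself has value at most $\vartheta_0^k$.
\end{theorem}

Encode certificates by an explicit binary linear code of polynomial length and relative distance at least $1/4$. For each clock index $i$, a polynomial-size circuit accepts exactly the encodings of the certificates that pass at $i$. Let $\Psi_i$ be the formula that Theorem~\ref{thm:pcpp} produces from it. The formulas $\Psi_i$ share their input variables and have disjoint auxiliary variables. After decreasing $\varepsilon_{\rm pcp}$ by a constant factor, we may assume that every clause has three distinct variables and, by repeating clauses, that all $\Psi_i$ have equally many clauses.

For a distribution $\beta$ on indices, define the game $\mathcal G_\beta$ as follows. Draw $i\sim\beta$, a uniform clause $\kappa$ of $\Psi_i$, and a uniform variable $x$ of $\kappa$. The first player receives $(i,\kappa)$ and names one of the seven satisfying assignments of $\kappa$. The second receives $x$ and names a bit. They win if they agree on $x$.

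\begin{lemma}[Refuting beliefs give games of small value]\label{lem:game}
There is $\vartheta<1$, depending only on $C$, such that $\mathcal G_{\beta_1}\times\dots\times\mathcal G_{\beta_k}$ has value at most $\vartheta^k$ whenever $\beta_1,\dots,\beta_k$ are refuting.
\end{lemma}

\begin{proof}
A deterministic strategy for the second player in $\mathcal G_\beta$ is an assignment to all variables. Its input part is at distance less than $1/8$ from at most one codeword. If $\beta$ is refuting, then with probability at least $1/(120C)$ over $i$, that part is at distance at least $1/8$ from all inputs accepted at $i$. So $\mathcal G_\beta$ has value at most $1-\varepsilon_{\rm pcp}/(360C)$.

The same bound holds for the game $\bar{\mathcal G}$ that announces a uniform $j\le k$ to both players and then plays $\mathcal G_{\beta_j}$. Let $p$ be the value of the product in the statement. In the $tk$-fold product of $\bar{\mathcal G}$, every $j$ occurs at most $2t$ times with probability tending to one as $t\to\infty$. The players can then arrange their questions into $2t$ independent instances of the product, filling empty places with shared randomness. By Theorem~\ref{thm:raz}, $p^{2t}/2\le\vartheta_0^{tk}$ for all large $t$. We may thus take $\vartheta=\sqrt{\vartheta_0}$.
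\end{proof}

\subsection{The full register system}

Fix an integer $C\ge1$ and $\eta>0$. Put $\Lambda=512C$, choose $k$ with $\Lambda^2\vartheta^k\le1/2$, and set
\[
W=7^k+2^k,\qquad\alpha=\frac1{2k},\qquad E=\lceil8k/\eta\rceil.
\]
Since $\vartheta$ depends only on $C$, these choices are not circular.

A \emph{question} will now mean a possible question to either player in the $k$-fold game. A \emph{cell} is a question together with a possible answer. Let $K=O(\log n)$ be even and such that $2^K$ is at least $n$ and at least the number of questions.

\paragraph{Hypotheses.}
A hypothesis is a pair $h=(e,\mathbf s)$. Its first part is
\[
e=\bigl((i_j,\kappa_j,x_j)_{j=1}^k,\ B\bigr),
\]
where $i_j$ is a clock index, $\kappa_j$ is a clause of $\Psi_{i_j}$, $x_j$ is a variable of $\kappa_j$, and $B\subset\{0,1\}^k$. It determines the questions $u=(i_j,\kappa_j)_j$ and $u'=(x_j)_j$. It also determines the map $\pi_e$ that sends an answer to $u$ to the unique winning answer to $u'$. The \emph{active} cells are
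\[
(u,\ell)\ \text{ with }\pi_e(\ell)\notin B,\qquad\text{and}\qquad(u',\ell')\ \text{ with }\ell'\in B.
\]
For any winning pair of answers, exactly one of the two cells is active. In particular, an active cell always exists.

The second part $\mathbf s$ assigns a \emph{key} $s_c\in\F_2^K$ to each of the $W$ cells at $u$ and $u'$. There are polynomially many hypotheses. We name them by distinct strings $h_1\dots h_\nu$ of the least possible length, so that $K\le\nu=O(\log n)$.

\paragraph{Phase 1: clocks.}
There are $k$ clock registers. The $j$-th has index $i_j$.

\paragraph{Phase 2: locks.}
Let $X,Z$ be the Pauli matrices, and put $\Gamma_\ell=Z^{\otimes(\ell-1)}\otimes X\otimes I^{\otimes(7^k-\ell)}$ for $1\le\ell\le7^k$. These are anticommuting involutions in the constant dimension $D_2=2^{7^k}$. Hence $\|\sum_\ell a_\ell\Gamma_\ell\|=\|a\|_2$ for real $a$, which gives
\begin{equation}\label{eq:uncertainty}
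\sum_\ell\ev v{\Gamma_\ell}^2\le1
\end{equation}
for every unit vector $v$. Number the answers to each question. Every question $u''$ has a \emph{lock} register with tags in $\F_2^K$, quota $N_2=64W^2K$, and signal
\[
\frac1{2W}\sum_{\ell:\ (u'',\ell)\text{ active}}\chi_y(s_{(u'',\ell)})\,\Gamma_\ell.
\]
This signal is zero unless $u''\in\{u,u'\}$.

\paragraph{Phase 3: directory.}
For $s=(s',s'')\in\F_2^{K/2}\times\F_2^{K/2}$, let $O_s=X^{s'}Z^{s''}$ act on $K/2$ qubits, and put
\[
U_s=\ket0\bra1\otimes O_s+\ket1\bra0\otimes O_s^{\mathsf T}.
\]
These are traceless real symmetric involutions in dimension $D_3=2^{K/2+1}$, orthogonal in the trace inner product. Bessel's inequality gives, for every unit vector $v$ and uniform $s$,
\begin{equation}\label{eq:bessel}
\E_s\ev v{U_s}^2\le D_32^{-K}=2^{1-K/2}.
\end{equation}
For each $j\le\nu$ there is a \emph{directory} register with no tag, quota $\nu^2$, and signal
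\[
\frac{(-1)^{h_j}}{2W}\sum_{c\text{ active}}U_{s_c}.
\]

All signals have norm at most $1/2$. The system can be written down in polynomial time, and its quotas satisfy $\sum_\rr e^{-N_\rr/4}=o(1)$.

The intended behavior is as follows. Sustained measurement of an active cell reveals its key, and any one such key makes the directory readable. By \eqref{eq:uncertainty}, only a bounded number of cells in each lock can receive sustained measurement.

\subsection{Completeness}

\begin{proposition}[A successful staged policy]\label{prop:complete}
If $\varphi$ is true, some staged policy identifies $h$ with probability at least $1-\eta$.
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:clock-complete} to each clock. With probability at least $1-\eta/2-o(1)$, the $j$-th certificate passes at $i_j$ for every $j$. Suppose that this happens. Encode the $j$-th certificate, and extend the encoding to an assignment that satisfies $\Psi_i$ for every $i$ at which the certificate passes. The $k$ assignments give an answer $\ell(u'')$ to every question, with an arbitrary answer where a clause is violated. The answers to $u$ and $u'$ form a winning pair, so exactly one chosen cell $c$ is active.

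In the lock $u''$, measure $\Gamma_{\ell(u'')}$ on every copy. For each $s\in\F_2^K$, average the product of the outcome with $\chi_y(s)$. The expectation is $1/(2W)$ for the lock of $c$ and $s=s_c$, and it is zero in all other cases. By Hoeffding's inequality, each average deviates by $1/(4W)$ or more with probability at most $2e^{-2K}$. There are at most $4^K$ averages, so the largest one identifies $s_c$ with probability $1-o(1)$.

Finally, measure $U_{s_c}$ on every directory copy. In register $j$ the mean has sign $(-1)^{h_j}$ and modulus at least $1/(2W)$. Majority votes recover all bits of $h$, except with probability $\nu e^{-\nu^2/(8W^2)}=o(1)$.
\end{proof}

\subsection{Keys remain hidden until a cell is opened}

Fix a $C$-policy in normal form, which we may take to be deterministic. When it applies $\{\mu_v\ket v\bra v\}$ to the lock $u''$, we say that it spends \emph{effort}
\[
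\sum_v\frac{\mu_v}{D_2}\ev v{\Gamma_\ell}^2
\]
on the cell $(u'',\ell)$. This quantity is determined before the outcome $v$ is drawn. A cell is \emph{opened} when its total effort exceeds $W^2K/8$. By \eqref{eq:uncertainty}, the number of cells opened in any one lock is at most
\begin{equation}\label{eq:list}
\frac{CN_2}{W^2K/8}=\Lambda.
\end{equation}
For the analysis, we \emph{halt} the experiment just before any measurement that would open an active cell. This rule depends on $e$ and the record, but not on the keys.

\begin{lemma}[One hidden key]\label{lem:key}
Fix $e$ and an active cell $c$, and set the directory signals to zero. Keep the lock terms of any set of other active cells, with fixed keys, and delete those of the remaining other cells. Let $\QQ$ be the law of the halted record without the term of $c$, and let $\PP_s$ be its law with that term and the key $s$. For uniform $s$, the following hold.
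\begin{enumerate}
\item[(a)] The total variation distance between $\E_s\PP_s$ and $\QQ$ is at most $(CN_22^{-7K/8})^{1/2}$.
\item[(b)] Let $\psi(s,\cdot)$ be a function of the record with values in $[0,1]$, and suppose that $\E_s\psi(s,\cdot)\le p$ for every record. Then $\E_s\E_{\PP_s}\psi\le2^{K/16}\sqrt p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell$ be the answer of $c$, and let $L_s$ be the likelihood ratio process of $\PP_s$ with respect to $\QQ$. It changes only at measurements on the lock of $c$. There it is multiplied by $1+\chi_y(s)\xi$, where
\[
\xi=\frac{\ev v{\Gamma_\ell}}{2W(1+\ev v{G_y})}
\]
and $G_y$ is the signal under $\QQ$. At a halted step, put $\xi=0$. The variable $\xi$ does not depend on $s$, and $|\xi|\le1$.

Given the past and the tag, $\xi$ has $\QQ$-mean zero, and its variance is at most the effort divided by $2W^2$. By the halting rule, these conditional variances sum to at most $K/16$. Dividing $L_s^2$ by the running product of the factors $1+{}$variance gives a $\QQ$-martingale. Hence, at every stopping time,
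\begin{equation}\label{eq:L2}
\E_\QQ L_s^2\le e^{K/16}\le2^{K/8}.
\end{equation}
Part (b) follows from $\E_s\E_\QQ[L_s\psi]\le(\E_s\E_\QQ L_s^2)^{1/2}(\E_\QQ\E_s\psi)^{1/2}$.

For (a), consider the martingale $\bar L=\E_sL_s$. At a measurement on the lock of $c$, its increment is $\xi\,\E_s[L_s\chi_y(s)]$, with $L_s$ evaluated just before that copy arrives. The tag $y$ is uniform given the past. By Parseval's identity and \eqref{eq:L2}, the increment has second moment at most $2^{-K}\E_s\E_\QQ L_s^2\le2^{-7K/8}$. There are at most $CN_2$ such increments, and they are orthogonal. Thus $\E_\QQ(\bar L-1)^2\le CN_22^{-7K/8}$, which proves (a).
\end{proof}

Let $\PP$ be the true joint law of $h$ and the halted record. Let $\PP'$ be the law with the directory signals set to zero, and let $\PP''$ be the law with both the directory and the lock signals set to zero.

\begin{proposition}[Identification requires opening an active cell]\label{prop:open}
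The policy declares a wrong hypothesis with probability at least $\PP''(\text{no halt})-o(1)$, uniformly over all $C$-policies.
\end{proposition}

\begin{proof}
Condition on $e$. Remove the lock terms of the active cells one at a time. At each removal, apply Lemma~\ref{lem:key}(a) conditionally on the keys of the terms that remain. There are at most $W$ removals and $N_2=O(K)$, so
\[
\PP'(\text{no halt})\ge\PP''(\text{no halt})-o(1).
\]
Next choose an active cell $c$ and keep all other lock terms. Apply Lemma~\ref{lem:key}(b) to the indicator that there is no halt and the declared hypothesis gives the key $s$ to $c$. Here $p=2^{-K}$, so $\PP'(\text{no halt, correct declaration})=o(1)$.

It remains to compare $\PP'$ with $\PP$. For the $a$-th directory measurement, put
\[
\psi_a(s)=\sum_v\frac{\mu_v}{D_3}\ev v{U_s}^2,
\]
with $\psi_a=0$ if that measurement does not take place. By \eqref{eq:bessel} and Lemma~\ref{lem:key}(b), $\E_{\PP'}\psi_a(s_c)\le\sqrt2\cdot2^{-3K/16}$ for every active $c$. Let $G$ be the signal of the measured register. Given $h$ and the past, the relative entropy between the outcome laws without and with this signal is at most their $\chi^2$-divergence, which is
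\[
\sum_v\frac{\mu_v}{D_3}\,\frac{\ev vG^2}{1+\ev vG}\le\frac1{2W}\sum_{c\text{ active}}\psi_a(s_c).
\]
There are at most $C\nu^3$ directory measurements, and all other steps have the same conditional law under $\PP'$ and $\PP$. The chain rule gives
\[
\mathrm{KL}(\PP'\,\|\,\PP)\le C\nu^32^{-3K/16}=o(1).
\]
By Pinsker's inequality, $\PP(\text{no halt, wrong declaration})\ge\PP''(\text{no halt})-o(1)$. On this event the halted experiment coincides with the original one.
\end{proof}

\subsection{Total gap of the register system}

\begin{theorem}[A gap with almost perfect completeness]\label{thm:core}
Fix an integer $C\ge1$, and put $\epsilon(C)=4^{-512C}/8$. For every fixed $\eta>0$ and all large $n$, the system above has the following properties. If $\varphi$ is true, a staged policy succeeds with probability at least $1-\eta$. If $\varphi$ is false, then $\opt_C\le1-\epsilon(C)$.
\end{theorem}

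\begin{proof}
The first claim is Proposition~\ref{prop:complete}. For the second, run a $C$-policy to the end with the lock and directory signals set to zero. By Proposition~\ref{prop:open}, it suffices to show that it opens no active cell with probability at least $2\epsilon(C)$.

The likelihood of the record is now a product of $k$ clock likelihoods. Given the record, the indices $i_j$ are therefore independent, with the clock posteriors $\beta_j$. The variables $\kappa_j$, $x_j$ and $B$ keep their prior conditional laws. From the point of view of one clock, all other registers only supply independent randomness. By Proposition~\ref{prop:clock-sound}, all $\beta_j$ are refuting with probability at least $1-k\alpha=1/2$. Fix such a record.

For each question $u''$, let $\mathcal L(u'')$ be the set of answers whose cells were opened. By \eqref{eq:list}, it has at most $\Lambda$ elements. Players who answer uniformly from these sets, and arbitrarily when a set is empty, win $\mathcal G_{\beta_1}\times\dots\times\mathcal G_{\beta_k}$ with probability at least
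\[
\Lambda^{-2}\Pr\bigl(\pi_e(\mathcal L(u))\cap\mathcal L(u')\ne\emptyset\bigr).
\]
By Lemma~\ref{lem:game} and the choice of $k$, the two sets are disjoint with probability at least $1/2$. When they are disjoint, the uniform set $B$ contains $\pi_e(\mathcal L(u))$ and avoids $\mathcal L(u')$ with probability at least $4^{-\Lambda}$. In that case no opened cell is active. The total probability is at least $4^{-\Lambda}/4=2\epsilon(C)$.
\end{proof}

The constant $\epsilon(C)$ is very small, but it does not depend on $\eta$. This is what permits the amplification in the next section.

\section{Complexity of Offline Planning and Online Execution}\label{sec:complexity}

We now prove the matching upper bound, assemble the main theorem, and apply it to the two computational phases distinguished in \cite{JJJJ}.

\subsection{Offline planning}

\begin{proposition}[Polynomial-space upper bound]\label{prop:upper}
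Given an instance and a rational $\varepsilon>0$, the optimal reward can be computed to additive error $\varepsilon$ in polynomial space.
\end{proposition}

\begin{proof}
If a POVM has more than $d^2$ nonzero elements, they satisfy a real linear relation $\sum_oa_oE_o=0$, with coefficients of both signs. The functions $V_t$ are positively homogeneous, so the objective in \eqref{eq:bellman} is affine along the family $\{(1+xa_o)E_o\}$. We can therefore remove an element without decreasing the objective. Thus $d^2$ outcomes suffice.

Mix such a POVM slightly with the uniform one, round the entries of all but its last element, and define the last by completeness. This gives a rational POVM with polynomially many bits whose outcome law, on every state, is within total variation distance $\varepsilon/(H(1+\cm H))$ of the original. Rewards range over an interval of length $1+\cm H$. By coupling, restricting to these rounded POVMs loses at most $\varepsilon$.

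Now evaluate the restricted recursion depth first, enumerating the POVMs at each node. The depth is $H$, and all numbers have a common denominator of polynomial length. The space used is polynomial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $k'$ with $(1-\epsilon(12C))^{k'}\le\delta/2$. Take $k'$ independent copies of the system of Theorem~\ref{thm:core}, with parameters $12C$ and $\eta=\delta/(2k')$. Convert the combined system into states $\rho_h$ and a horizon $H$ by Lemma~\ref{lem:mix}. Here $\Delta=o(1)$, and $M$, $d$ and $H$ are polynomial in $n$.

If $\varphi$ is true, the $k'$ staged policies together give $P_H\ge1-\delta/2-o(1)$. If $\varphi$ is false, Lemmas~\ref{lem:product} and~\ref{lem:mix} give $P_{CH}\le\delta/2+o(1)$. This proves (i) and (ii).

For (iii), let $h\ne h'$. They differ in some bit of some component. In the directory register of that bit, measure $U_{s_c}$ for a cell $c$ that is active under $h$. The mean under $h$ has modulus at least $1/(2W)$, and the mean under $h'$ is zero or has the opposite sign. The two register states thus have trace distance at least $1/(4W)$. Their fidelity $F(\sigma,\sigma')=\|\sqrt\sigma\sqrt{\sigma'}\|_1$ is at most $1-1/(32W^2)$. Fidelity is additive over direct sums and multiplicative over tensor products, so
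\[
F(\rho_h^{\otimes H},\rho_{h'}^{\otimes H})\le\Bigl(1-\frac{\nu^2}{32W^2N_{\rm tot}}\Bigr)^{6N_{\rm tot}}\le e^{-3\nu^2/(16W^2)}.
\]
For $M$ equiprobable states, the pretty good measurement errs with probability at most $M$ times the largest pairwise fidelity \cite{BK}. Since $M\le2^{k'\nu}$, this error is $o(1)$.

Finally, deciding quantified Boolean formulas is $\PSPACE$-complete, and the promise problem belongs to $\PSPACE$ by Proposition~\ref{prop:upper}.
\end{proof}

\begin{corollary}[Copy complexity and optimal stopping]\label{cor:copies}
\leavevmode
\begin{enumerate}
\item[(a)] For every fixed $p\in(0,1)$, it is $\PSPACE$-hard to approximate $\min\{H:P_H\ge p\}$ within any constant factor.
\item[(b)] For every fixed rational $0<\delta<1/3$, it is $\PSPACE$-hard to distinguish optimal reward at least $1-2\delta$ from optimal reward at most $\delta$ when $\cm>0$ is part of the input. This holds for a unary horizon and also when the horizon is unlimited.
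\end{enumerate}
\end{corollary}

\begin{proof}
For (a), apply Theorem~\ref{thm:main} with $\delta<\min\{p,1-p\}$. For (b), take $C=\lceil1/\delta\rceil$ and $\cm=\delta/H$, with any horizon of at least $H$. If $\varphi$ is true, the optimal reward is at least $1-2\delta$. A run with more than $CH$ measurements has negative reward, so the expected reward of any policy is at most $P_{CH}$. If $\varphi$ is false, this is at most $\delta$.
\end{proof}

\begin{corollary}[Joint measurements on blocks]\label{cor:blocks}
For every fixed $0<\zeta<1$, the reduction in Theorem~\ref{thm:main} can be chosen so that (ii) also holds for policies that measure blocks of up to $H^{1-\zeta}$ copies jointly and keep only classical information between blocks.
\end{corollary}

\begin{proof}
Take the instance $(\rho_h,H_0)$ of Theorem~\ref{thm:main} for the parameters $\delta/2$ and $4C$. Put $p=H_0^{-\lceil3/\zeta\rceil}$, replace $\rho_h$ by $p\rho_h\oplus(1-p)$, and let $H=2H_0/p$. Each new copy contains $\rho_h$ with probability $p$ and is blank otherwise. With probability $1-o(1)$, at least $H_0$ of $H$ copies are not blank, which gives (i) and (iii).

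Among $CH$ copies, at most $4CH_0$ are not blank, again with probability $1-o(1)$. Two such copies lie within distance $H^{1-\zeta}$ of each other with probability at most $CH^{2-\zeta}p^2=4CH_0^2H^{-\zeta}=o(1)$. Condition on a pattern of blanks that avoids both exceptions. The pattern is independent of $h$, and each block measurement now acts on at most one copy of $\rho_h$. The conditional success probability is therefore at most $\delta/2$.
\end{proof}

\subsection{Online execution}

One could still hope that an expensive offline computation always produces a policy that is cheap to store and run. To make this precise, define a \emph{controller} to be a Boolean circuit that maps the outcomes obtained so far to either a rational POVM or a declaration. It may depend on the instance in an arbitrary way. The next argument follows the corresponding ones for general POMDPs \cite{PT,GMR}.

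\begin{corollary}[No small controllers]\label{cor:online}
Fix $0<\delta<1/2$ and an integer $C\ge1$. Suppose that every instance with $P_H\ge1-\delta$ has a controller, of size polynomial in the instance size, that succeeds with probability at least $2\delta$ using at most $CH$ copies. Then $\PSPACE=\mathsf{MA}$, and in particular the polynomial hierarchy collapses.
\end{corollary}

\begin{proof}
Given $\varphi$, Arthur constructs the instance of Theorem~\ref{thm:main}, and Merlin sends a controller. Arthur samples $h$ and simulates the experiment by the Born rule. He counts an invalid POVM or an exceeded budget as a failure. Each run takes polynomial time, and a constant number of runs distinguishes success probability at least $2\delta$ from success probability at most $\delta$. Hence $\PSPACE\subset\mathsf{MA}$. The reverse inclusion is standard.
\end{proof}

In particular, unless this collapse occurs, no choice of polynomially many belief points and rational measurements yields an efficiently evaluated policy table that is near-optimal on every instance. This remains true when the points and measurements are tailored to the instance.

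\section{Conclusion}\label{sec:conclusion}

We have shown that approximating sequential QSD with unrestricted single-copy measurements is $\PSPACE$-complete for explicitly listed mixed states and a unary horizon. The gap between the two cases is almost the whole unit interval, and it survives any constant-factor increase in the number of copies. Unless $\mathsf P=\PSPACE$, the grid planner of \cite{JJJJ} therefore cannot be replaced by an algorithm that approximates the optimal value in time polynomial in $M$, $d$ and $H$, even at a fixed accuracy. Unless $\PSPACE=\mathsf{MA}$, good policies do not always have small controllers.

The result is a worst-case statement. The reduction uses mixed states whose number and dimension both grow, and its polynomial degree is very large. It gives no lower bound for a fixed dimension or a fixed number of hypotheses, and it does not show that the particular exponent in \cite{JJJJ} is necessary. Two natural questions remain: whether a constant gap is $\PSPACE$-hard for pure states, and how quickly the factor $C$ may grow with $M$ while the problem stays $\PSPACE$-hard.

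\begin{thebibliography}{99}\small

\bibitem{BK} H.~Barnum and E.~Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. \emph{J. Math. Phys.} 43, 2002.

\bibitem{BBA} J.~Barry, D.~T. Barry, and S.~Aaronson. Quantum partially observable Markov decision processes. \emph{Phys. Rev. A} 90, 2014. arXiv:1406.2858.

\bibitem{BGHSV} E.~Ben-Sasson, O.~Goldreich, P.~Harsha, M.~Sudan, and S.~Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. \emph{SIAM J. Comput.} 36, 2006.

\bibitem{BD} A.~Bishop and Y.~Dodis. Interactive coding for interactive proofs. \emph{Theory of Cryptography Conference}, 2016.

\bibitem{Brice} L.~Brice, F.~Cano, K.~Chatterjee, T.~A. Henzinger, and S.~Muroya. Multi-environment POMDPs with finite-horizon objectives. arXiv:2605.07537, 2026.

\bibitem{Calsamiglia} J.~Calsamiglia, J.~I. de~Vicente, R.~Mu\~noz-Tapia, and E.~Bagan. Local discrimination of mixed states. \emph{Phys. Rev. Lett.} 105, 2010. arXiv:1004.5522.

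\bibitem{CCHL} S.~Chen, J.~Cotler, H.-Y. Huang, and J.~Li. Exponential separations between learning with and without quantum memory. \emph{FOCS}, 2021.

\bibitem{CFLS} A.~Condon, J.~Feigenbaum, C.~Lund, and P.~Shor. Random debaters and the hardness of approximating stochastic functions. \emph{SIAM J. Comput.} 26, 1997.

\bibitem{DeVore} R.~A. DeVore. Deterministic constructions of compressed sensing matrices. \emph{J. Complexity} 23, 2007.

\bibitem{Dinur} I.~Dinur. The PCP theorem by gap amplification. \emph{J. ACM} 54, 2007.

\bibitem{GJL} K.~Gan, S.~Jia, and A.~Li. Greedy approximation algorithms for active sequential hypothesis testing. \emph{NeurIPS}, 2021.

\bibitem{GMR} N.~Golowich, A.~Moitra, and D.~Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.

\bibitem{Helstrom} C.~W. Helstrom. \emph{Quantum Detection and Estimation Theory}. Academic Press, 1976.

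\bibitem{Higgins} B.~L. Higgins, A.~C. Doherty, S.~D. Bartlett, G.~J. Pryde, and H.~M. Wiseman. Multiple-copy state discrimination: Thinking globally, acting locally. \emph{Phys. Rev. A} 83, 2011. arXiv:1012.3525.

\bibitem{Huang} Y.~Huang. Computing quantum discord is NP-complete. \emph{New J. Phys.} 16, 2014. arXiv:1305.5941.

\bibitem{HR} L.~Hyafil and R.~L. Rivest. Constructing optimal binary decision trees is NP-complete. \emph{Inform. Process. Lett.} 5, 1976.

\bibitem{JJJJ} J.~Jeong, D.~Ji, H.~Jang, and K.~Jeong. Projected dynamic programming for sequential quantum state discrimination. arXiv:2604.15393, 2026.

\bibitem{LFKN} C.~Lund, L.~Fortnow, H.~Karloff, and N.~Nisan. Algebraic methods for interactive proof systems. \emph{J. ACM} 39, 1992.

\bibitem{LY} C.~Lund and M.~Yannakakis. On the hardness of approximating minimization problems. \emph{J. ACM} 41, 1994.

\bibitem{LGM} C.~Lusena, J.~Goldsmith, and M.~Mundhenk. Nonapproximability results for partially observable Markov decision processes. \emph{J. Artif. Intell. Res.} 14, 2001. arXiv:1106.0242.

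\bibitem{MST} T.~Moran, R.~Shaltiel, and A.~Ta-Shma. Non-interactive timestamping in the bounded-storage model. \emph{J. Cryptology} 22, 2009.

\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{PT} C.~H. Papadimitriou and J.~N. Tsitsiklis. The complexity of Markov decision processes. \emph{Math. Oper. Res.} 12, 1987.

\bibitem{PW} A.~Peres and W.~K. Wootters. Optimal detection of quantum information. \emph{Phys. Rev. Lett.} 66, 1991.

\bibitem{Raz} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.} 27, 1998.

\bibitem{RazParity} R.~Raz. Fast learning requires good memory: A time-space lower bound for parity learning. \emph{FOCS}, 2016.

\bibitem{Shamir} A.~Shamir. IP = PSPACE. \emph{J. ACM} 39, 1992.

\bibitem{Shen} A.~Shen. IP = PSPACE: Simplified proof. \emph{J. ACM} 39, 1992.

\bibitem{WW} S.~Wehner and A.~Winter. Higher entropic uncertainty relations for anti-commuting observables. \emph{J. Math. Phys.} 49, 2008.

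\bibitem{YKL} H.~P. Yuen, R.~S. Kennedy, and M.~Lax. Optimum testing of multiple hypotheses in quantum detection theory. \emph{IEEE Trans. Inform. Theory} 21, 1975.

\end{thebibliography}
\end{document}
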